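# Core-periphery scores of hypergraphs at the Chebyshev rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph core score of Tudisco and Higham maximizes a weighted sum of $\ell^q$ norms over the $\ell^p$ sphere. It corresponds to the Perron eigenvector of a nonlinear Laplacian, and it is computed by a power-type iteration with rate $1-1/\kappa$, where $\kappa=(p-1)/(p-q)$. For $q\ge2$ and $q<p\le 2q$ we give an explicit method that, on every weighted hypergraph, has entrywise error at most $(k+1)\lambda^k$ after $k_0+k$ passes over the data. Here $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $k_0$ is $\sqrt\kappa$ up to polylogarithmic factors in the size, the weights and $\kappa$. This rate is optimal among methods built from incidence-matrix products and entrywise operations with a constant start.

Both results hold for every node nonlinearity $w^\gamma$ with $\gamma\ge1$ and every fixed decreasing hyperedge nonlinearity $s^b$, $b<0$. For $b>0$ and $0<b\gamma<1$, the setting of classical nonlinear Perron–Frobenius theory, we prove the opposite. With $\kappa=1/(1-b\gamma)$, methods in the same class need $\Omega(\kappa)$ passes for entrywise accuracy, so the power method is optimal there up to a logarithm.

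## 1 Introduction

Many rankings in network science are positive eigenvectors of nonlinear operators. For a hypergraph with incidence matrix $B$ and diagonal weight matrix $\Xi$, the typical operator is the nonlinear Laplacian $w\mapsto B\Xi g(B^\top f(w))$, where $f$ and $g$ act entrywise. Increasing powers $f$ and $g$ give hypergraph centralities [3] and norms of nonnegative matrices [4]. The operator then preserves order, and nonlinear Perron–Frobenius theory [5] provides a globally convergent power method.

Core-periphery detection leads to an operator of a different kind. Extending their work on graphs [2], Tudisco and Higham [1] define the core score as the solution of

$$
\max\ \sum_{e\in E}\xi_e\,\|x|_e\|_q\quad\text{subject to}\quad \|x\|_p=1,\ x\ge0, \tag{1.1}
$$

with $p>q>1$. They show that it corresponds to an eigenvector with $f(w)=w^{q/(p-q)}$ and $g(s)=s^{1/q-1}$. This $g$ is decreasing, because the nodes of a hyperedge compete to be its core. Their iteration has rate $(q-1)/(p-1)=1-1/\kappa$. The model calls for a large $q$, and their experiments use $p=q+1$, which gives $\kappa=q$.

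For a positive definite linear system, Chebyshev and Krylov methods reduce the number of iterations from order $\kappa$ to order $\sqrt\kappa$. We ask whether the same is true of these nonlinear eigenproblems, globally and for every entry of the solution. A local analysis cannot decide this, since a warm start produced at rate $1-1/\kappa$ already costs order $\kappa$ iterations. We find that the answer depends on the direction of monotonicity. The order-reversing problem can be fully accelerated, while the order-preserving problem cannot be accelerated by methods of the same type.

Acceleration of nonlinear power and centrality iterations has been investigated in [6, 7]. We know of no earlier global $\sqrt\kappa$ bound for (1.1). Although a change of variables makes the problem convex, its Euclidean condition number can be exponential in $\kappa$, so the standard bound for Nesterov's method [8] does not help. Bregman methods suit the geometry, but their acceleration is largely empirical [9] and is impossible under relative smoothness alone [10, 11].

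Two further lines of work are close. Multiplicative methods have $O(1/k)$ rates on related objectives [12], and Diakonikolas and Kornowski [13] recently accelerated width-independent parallel solvers for packing and covering programs. These guarantees concern objective values and are polynomial in the inverse accuracy. Fast algorithms for norms of nonnegative matrices [14, 15] address the variational problem behind the order-preserving case.

We set up the problem in §2 and present the method in §3. Lower bounds follow in §4, and §5 treats the order-preserving case. Section 6 concludes, and Appendix A proves the main theorem. Our results are:

- a method for order-reversing power-law Laplacians with node exponent at least one, which attains the Chebyshev rate in every entry after about $\sqrt\kappa$ passes (Theorem 3.1 and Corollary 3.2);
- a matching lower bound on the rate of every pass-based method, as defined in §2 (Theorem 4.2);
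- a proof that pass-based methods need order $\kappa$ passes in the order-preserving case (Theorem 5.1).

## 2 Motivation and setting

Let $H=(V,E)$ have $n$ nodes, none of them isolated, and $m$ nonempty hyperedges. Let $B\in\{0,1\}^{n\times m}$ be its incidence matrix and let $\Xi=\operatorname{Diag}(\xi)$ hold positive weights. Powers, logarithms, maxima and inequalities of vectors are entrywise, and $\|\cdot\|$ is the maximum norm. Arithmetic is exact.

Take $f(w)=w^\gamma$ and $g(s)=s^b$ with $\gamma>0$, $b\neq0$ and $b\gamma<1$. By homogeneity the eigenvalue can be scaled to one. With $y=w^\gamma$ and $\delta=1/\gamma$, the eigenproblem becomes

$$
y^\delta=G(y),\qquad G(y):=B\Xi(B^\top y)^b . \tag{2.1}
$$

Put $\rho=|b|\gamma$ and

$$
\kappa=1+\rho\quad\text{if } b<0,\qquad\qquad \kappa=\frac1{1-\rho}\quad\text{if } b>0 .
$$

Rescaling $\xi$ only rescales the solution. In the upper bounds we therefore assume $\sum_e\xi_e=1$, and we write

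$$
L=\log\big(2n\kappa/\min_e\xi_e\big).
$$

When $b=-\beta<0$, let $U$ be a primitive of $s^{-\beta}$ and define

$$
h(y)=\sum_i\frac{y_i^{1+\delta}}{1+\delta},\qquad \varphi(y)=-\sum_e\xi_eU\big((B^\top y)_e\big),\qquad F=h+\varphi .
$$

The function $\varphi$ is convex and decreasing, with $\nabla\varphi=-G$.

**Lemma 2.1.** *Let $b=-\beta<0$ and $\sum_e\xi_e=1$. Then (2.1) has a unique positive solution $y^\star$, and it minimizes $F$. With $s^\star=B^\top y^\star$,*

$$
y^\star\le\mathbf 1,\qquad \xi_e^{1/\beta}\le s^\star_e\le n. \tag{2.2}
$$

*If $\beta=1-1/q$ and $\gamma=q/(p-q)$, then $\kappa=(p-1)/(p-q)$, and the solution $x^\star$ of (1.1) is proportional to $(y^\star)^{1/q}$.*

*Proof.* Extend $F$ to the closed orthant by taking limits, allowing the value $+\infty$. It is strictly convex and coercive, so it has a unique minimizer. The minimizer is positive, since the right derivative in a vanishing coordinate is negative. Equation (2.1) says that $\nabla F=0$.

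Next, $(y_i^\star)^\delta=G(y^\star)_i\le (y^\star_i)^{-\beta}$ gives $y^\star\le\mathbf 1$. For $i\in e$ we then have $\xi_e(s_e^\star)^{-\beta}\le (y_i^\star)^\delta\le1$, which proves (2.2).

For the last claim, $h(x^q)$ is a multiple of $\|x\|_p^p$, and $-\varphi(x^q)$ is $q$ times the objective in (1.1), up to an additive constant. The point $y^\star$ is the unique minimizer of $\varphi$ on its own level set of $h$, and the claim follows by homogeneity. ∎

We measure errors in Hilbert's projective metric,

$$
d_H(y,y')=\max_{i,j}\log\frac{y_i\,y'_j}{y_j\,y'_i}\le 2\|\log y-\log y'\| .
$$

An entrywise measure matters here because the entries of $y^\star$ can differ enormously. In an unweighted star with $r$ leaves, the center exceeds each leaf by the factor $r^\gamma$. The smallest entries are invisible in a norm or an objective value, yet the core-periphery profile of [1] is built from the bottom of the ranking.

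The following class of algorithms is the one used in our lower bounds.

**Definition 2.2.** A *pass-based method* stores node vectors and hyperedge vectors, initially only $\mathbf 1\in\mathbb R^n$ and $\xi\in\mathbb R^m$.

- At no cost, it may form a new vector by applying a function entrywise to stored vectors of one type. The function must be the same at every entry, but it may depend arbitrarily on the weighted hypergraph.
- In one *pass*, it multiplies any number of node vectors by $B^\top$, performs free operations, and multiplies any number of hyperedge vectors by $B$.

Its output is a positive stored node vector.

All scalars are free in this model, including norms, inner products and exact line searches. The class thus contains the iteration of [1], as well as momentum, Anderson, limited-memory quasi-Newton and Newton–Krylov methods started from a constant vector. Some restriction on the vectors is unavoidable, since a single product with $(1,2,4,\dots)$ reveals $B$.

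## 3 An accelerated nonlinear spectral method

In §3, §4 and Appendix A we fix $\beta_0\in(0,1]$ and assume

$$
b=-\beta,\qquad \beta_0\le\beta\le1/\beta_0,\qquad \gamma\ge1. \tag{3.1}
$$

The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $\beta_0$. Set

$$
\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Since $\rho\ge\beta_0$, we have $\lambda\ge c$. For a sufficiently large constant $C_1$, let

$$
\Lambda=C_1L,\qquad \sigma=\frac{16\beta\Lambda}{\gamma},\qquad \theta=\sigma+\sqrt\sigma,\qquad \tau=\frac1{100\gamma\theta},\qquad K=\lceil\Lambda/\tau\rceil .
$$

**Stage 1.** Start from $y_0=w_0=\mathbf 1$ and write $G_k=G(y_k)$. For $k=0,\dots,K-1$, compute

$$
\begin{aligned}
\hat w_k&=(1-2\tau)w_k+2\tau G_k,\qquad z_k=\hat w_k^{\,\gamma},\\
y_{k+1}&=(1-\tau)y_k+\tau z_k,\\
w_{k+1}&=\max\big\{(1-\tau)w_k+\tau G_{k+1},\ \exp(-\Lambda/\gamma)\big\}.
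\end{aligned} \tag{3.2}
$$

**Stage 2.** Start from $u_{-1}=u_0=\log B^\top y_K$. For $k\ge0$, compute

$$
\begin{aligned}
y^{(k)}&=\big(B\Xi\exp(-\beta u_k)\big)^\gamma,\\
u_{k+1}&=u_k+(1-\lambda)^2\big(\log B^\top y^{(k)}-u_k\big)+\lambda^2(u_k-u_{k-1}).
\end{aligned} \tag{3.3}
$$

This is a pass-based method. Each step takes one product with $B^\top$ and one with $B$, so it costs $O(\sum_e|e|)$ operations. The vector $y^{(k)}$ is available after $k_0+k$ passes, where $k_0=K+1$.

**Theorem 3.1.** *Under (3.1), for every weighted hypergraph as in §2,*

$$
k_0\le C\big(\sqrt\kappa\,L^{3/2}+L^2\big)
\qquad\text{and}\qquad
d_H\big(y^{(k)},y^\star\big)\le(k+1)\lambda^k\quad\text{for all }k\ge0 .
$$

The proof is in Appendix A. It needs no connectivity and no bound on degrees or hyperedge sizes.

**Corollary 3.2.** *Let $q\ge2$, $q<p\le2q$ and $\kappa=(p-1)/(p-q)$. The vectors $x^{(k)}=(y^{(k)})^{1/q}$ satisfy $d_H(x^{(k)},x^\star)\le(k+1)\lambda^k/q$. In particular, the core score is computed to error $\varepsilon\in(0,1)$ in*

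$$
O\Big(\sqrt{\kappa}\,\big(L^{3/2}+\log(1/\varepsilon)\big)+L^2\Big)
$$

*passes, with an absolute implied constant. For $1<q<2$ the same holds with a constant depending on $q$.*

*Proof.* Apply Lemma 2.1 and Theorem 3.1 with $\beta_0=\min\{1/2,1-1/q\}$. For the count, use $\lambda\le\exp(-2/\sqrt\kappa)$ and $k+1\le\sqrt\kappa\exp(k/\sqrt\kappa)$. ∎

The excluded range $p>2q$ has $\kappa<2$. For the values $q=10$ and $p=11$ used in [1], the rate improves from $0.9$ to $\lambda\approx0.52$.

We use the rate $1-1/\kappa$ of [1] only as a benchmark. The contraction argument in the arXiv version of that paper treats a Jacobian with negative off-diagonal entries as nonnegative, and nothing here relies on it.

Stage 2 is Polyak's heavy ball method [16]. The main work lies in Stage 1, which combines averaging with an optimistic step. That template and its energy identity come from Euclidean acceleration [17, 18]. What is new is the substitute for a smoothness assumption.

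Averaging lets $y_k$ decrease only slowly, so order reversal lets $G_k$ increase only slowly. A positive residual $G_k-w_k$, on the other hand, drives $w_k^\gamma$ up quickly, and $w_k^\gamma$ has only a polynomial range in which to move. The residual therefore stays bounded above at every node. This one-sided bound turns out to control the curvature along the trajectory. A related use of slow multiplicative changes, without momentum, appears in the work of Awerbuch and Khandekar [19].

## 4 Optimality of the rate

As in classical lower bounds for first-order methods [8], we use the fact that information travels only one edge per pass. On a cycle with a distinguished edge $e_0$, let $V_k$ be the set of nodes at distance at least $k$ from both endpoints of $e_0$.

**Lemma 4.1.** *Suppose that all edges of the cycle other than $e_0$ have the same weight. After $k$ passes, every stored node vector is constant on $V_k$.*

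*Proof.* Let $E_k$ consist of the edges other than $e_0$ with both ends in $V_k$. We show by induction that node vectors are constant on $V_k$ and edge vectors are constant on $E_k$. This holds initially, and it is preserved by free operations and by products with $B^\top$. Both edges at a node of $V_{k+1}$ lie in $E_k$, so products with $B$ are constant on $V_{k+1}$. ∎

**Theorem 4.2.** *Assume (3.1). For every $k\ge0$ there is a cycle with $2k+3$ nodes, and with weights within a factor two of each other, on which every pass-based method using $k$ passes returns a vector $y$ with*

$$
d_H(y,y^\star)\ge c\,\lambda^k .
$$

*Proof.* We construct the solution first and fit one weight to it. Let $N=k+1$. Take nodes $-N,\dots,N$, edges $\{i,i+1\}$ of weight $2^{\beta-1}$, and the closing edge $e_0=\{N,-N\}$. For a small $\varepsilon>0$, put $a_0=\varepsilon$, $t_0=(1+\varepsilon)^\delta-1$ and

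$$
a_{i+1}=2\big((1+t_i)^{-1/\beta}-1\big)-a_i,\qquad
t_{i+1}=2\big((1+a_{i+1})^\delta-1\big)-t_i .
$$

Give $e_0$ the weight $2^{\beta-1}(1+t_N)(1+a_N)^\beta$, and set $y^\star_{\pm i}=1+a_i$.

Suppose that all $|a_i|$ and $|t_i|$ with $i\le N$ are at most $1/2$. The edge $\{i,i+1\}$, $0\le i<N$, then contributes $(1+t_i)/2$ to $G(y^\star)$ at each of its ends, and so does its mirror image. The edge $e_0$ contributes $(1+t_N)/2$. Hence (2.1) holds.

It remains to bound the growth of the recurrence. Define $\mu>0$ by $\sinh\mu=\rho^{-1/2}$, so that $\exp(-2\mu)=\lambda$. Put $X_{2i}=|a_i|$ and $X_{2i+1}=|t_i|/\sqrt{\beta\delta}$. By Taylor's theorem, whenever $j\ge1$ and $X_j\le c_0$,

$$
X_{j+1}\le X_{j-1}+2\sinh\mu\,\big(X_j+C_0X_j^2\big).
$$

Let $A_j=\varepsilon\exp(\mu j)$ and $\bar X_j=A_j+4C_0A_j^2$. If $4C_0A_j\le1$, then $\bar X_j\le2A_j$ and

$$
\bar X_{j+1}-\bar X_{j-1}\ge2\sinh\mu\,\big(A_j+8C_0A_j^2\big)\ge2\sinh\mu\,\big(\bar X_j+C_0\bar X_j^2\big).
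$$

Also $X_0=A_0$ and $X_1\le\varepsilon\sinh\mu\le A_1$.

Choose $\varepsilon=c_1\exp(-\mu(2N+1))=c_1\lambda^{k+3/2}$ with $c_1$ small. Induction gives $X_j\le\bar X_j\le2c_1$ for $j\le2N+1$. The construction is therefore valid, and the weight of $e_0$ is within a factor two of the others.

Finally, $a_1<0$, so $y^\star_0/y^\star_1\ge1+\varepsilon$. Nodes $0$ and $1$ lie in $V_k$ and receive the same output value. The error is thus at least $\log(1+\varepsilon)\ge c\lambda^k$. ∎

On these cycles $L=O(\log(\kappa(k+2)))$, so for fixed $\kappa$ the start-up cost in Theorem 3.1 is $o(k)$. The two theorems therefore identify $\lambda$ as the exact optimal rate.

An algorithm outside Definition 2.2 can of course solve a cycle quickly. On general hypergraphs, however, the problem contains linear systems with arbitrary signs.

**Proposition 4.3.** *Assume (3.1). Let $S\in\{0,\pm1\}^{N\times M}$ have $r_1\ge1$ nonzeros in each row and $r_2$ in each column, with distinct column supports. Let $\|a\|\le1$ and $0<\varepsilon<1$. The solution $z$ of*

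$$
\Big(I+\frac{\kappa-1}{r_1r_2}S^\top S\Big)z=a
$$

*can be recovered to error $\varepsilon$ in the maximum norm, with $O(Nr_1)$ further operations, from one approximation of $y^\star$ with $d_H$-error $(\varepsilon/(2M\kappa))^C$. The hypergraph is $r_2$-uniform and has $2N$ nodes, $2M$ hyperedges and weights in $[1/2,2]$.*

*Proof.* Take nodes $(i,\pm1)$ and hyperedges $e^\pm=\{(i,\pm S_{ie}):S_{ie}\ne0\}$ with weights $\exp(\pm ta_e)$. The matrix $Q=B^\top B/(r_1r_2)$ acts on vectors of the form $(z,-z)$ as $S^\top S/(r_1r_2)$ acts on $z$. Also $\|(I+\rho Q)^{-1}\|\le\Gamma:=\sqrt{2M}$.

For $t=0$ the vector $\Xi(s^\star)^{-\beta}$ has a constant value $v^0$. For general $t$ write it as $v^0\exp(\ell)$. With $\Phi(\ell)=\log B^\top(B\exp\ell)^\gamma$, equation (2.1) is equivalent to

$$
\ell+\beta\big(\Phi(\ell)-\Phi(0)\big)=t\,(a,-a).
$$

By the Taylor bound (A.8) below, the left side equals $(I+\rho Q)\ell+R(\ell)$ with $\|R(\ell)\|\le\beta\gamma^2\|\ell\|^2$.

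Take $t=\min\{1/2,\ \varepsilon/(8\Gamma^3\beta\gamma^2)\}$. The map $\ell\mapsto(I+\rho Q)^{-1}(t(a,-a)-R(\ell))$ sends the ball of radius $2\Gamma t$ into itself. By Brouwer's theorem and uniqueness, the solution lies in that ball. Hence

$$
\|\ell/t-(z,-z)\|\le4\Gamma^3\beta\gamma^2t\le\varepsilon/2 .
$$

Finally,

$$
\frac{\ell_{e^+}-\ell_{e^-}}{2t}=a_e-\frac{\beta}{2t}\log\frac{s^\star_{e^+}}{s^\star_{e^-}},
$$

and a $d_H$-error of $\varepsilon t/\beta$ in $y^\star$ changes the right side by at most $\varepsilon/2$. ∎

So any algorithm with cost $\kappa^\alpha\sum_e|e|$ up to logarithms, for some $\alpha<1/2$, would beat the conjugate gradient bound on this family of signed systems. This is evidence about unrestricted algorithms, not an unconditional lower bound.

## 5 Comparison with the order-preserving setting

Now let $b>0$ and $\rho=b\gamma\in(0,1)$. The map $T(y)=G(y)^\gamma$ preserves order and is homogeneous of degree $\rho$. It therefore contracts the metric $\|\log y-\log y'\|$ by the factor $\rho=1-1/\kappa$ [5]. Its unique fixed point $y^\star$ solves (2.1), and

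$$
\|\log T^k(\mathbf 1)-\log y^\star\|\le\kappa\,\rho^k\,\|\log T(\mathbf 1)\| . \tag{5.1}
$$

For fixed $b$, the power method thus reaches error $\varepsilon\in(0,1)$ in $O(\kappa\log(2\kappa L/\varepsilon))$ passes.

Near the solution the two signs of $b$ look alike. The computation in §A.2 shows that the linearized equation has its spectrum between $1$ and $1-b\gamma$, and the ratio of the larger of these numbers to the smaller is $\kappa$ in both cases. Globally, however, the two cases differ.

**Theorem 5.1.** *Fix $b>0$, and let $0<b\gamma<1$ with $\kappa=1/(1-b\gamma)\ge10$. There is a cycle with $O_b(\kappa\log\kappa)$ nodes and weight ratio $2^{b+1}$ on which every pass-based method using $k$ passes returns a vector $y$ with*

$$
d_H(y,y^\star)\ge\kappa/9-k-3 .
$$

*Proof.* Take a cycle with $2D+1$ nodes. Give $e_0$ weight $1$ and all other edges weight $2^{-b-1}$. Then $\|\log T(\mathbf 1)\|\le C_b$ for some $C_b\ge1$ depending only on $b$, and $T^k(\mathbf 1)$ equals $1$ on $V_k$. Choose $D=\lceil\kappa\log(C_b\kappa)\rceil$. By (5.1), $\log y^\star\le1$ at the node at distance $D$ from $e_0$.

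Let $\ell=\lfloor(\kappa-1)/9\rfloor<D$, and put $\underline y_j=\exp(\max\{\ell-j,0\})$ at the nodes at distance $j$ from $e_0$. We claim that $G(\underline y)\ge\underline y^\delta$. For $j\ge\ell$ this holds because $\underline y\ge\mathbf 1$. For $0<j<\ell$, the arithmetic-geometric mean inequality gives

$$
G(\underline y)_j=2^{-b-1}\big[(1+\mathrm e)^b+(1+\mathrm e^{-1})^b\big]\underline y_j^b\ \ge\ \cosh(1/2)^b\,\underline y_j^b\ \ge\ \mathrm e^{b/9}\,\underline y_j^b .
$$

For $j=0$, the edge $e_0$ alone contributes $2^b\underline y_0^b\ge\mathrm e^{b/9}\underline y_0^b$. Since $\delta-b=b/(\kappa-1)$, we have $\underline y_j^{\delta-b}\le\mathrm e^{b/9}$, and the claim follows.

Thus $T(\underline y)\ge\underline y$. Iterating the order-preserving map $T$ gives $y^\star\ge\underline y$. For $k\le\ell$, Lemma 4.1 forces equal outputs at distances $k$ and $D$, so the error is at least $\ell-k-1\ge\kappa/9-k-3$. For $k>\ell$ the asserted bound is negative. ∎

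In this example $L=O_b(\log\kappa)$. No bound of the form $\kappa^\alpha\operatorname{poly}(L)$ with $\alpha<1$ can therefore hold for pass-based methods, even at constant accuracy. Under mutual reinforcement, a single heavy edge changes the scores by large factors at distance of order $\kappa$.

## 6 Conclusion

We have determined, up to logarithmic factors, how many passes are needed to compute these nonlinear eigenvectors entrywise by pass-based methods.

- For a fixed decreasing hyperedge power and node exponent $\gamma\ge1$, the answer is $\sqrt\kappa$, and the exact optimal rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This covers the core score for $q<p\le2q$.
- For a fixed increasing hyperedge power with $0<b\gamma<1$, the answer is $\kappa$, which the power method already achieves.

We have not optimized the constants in Stage 1 or tested the method numerically. We do not know whether the start-up cost can be reduced to $O(\sqrt\kappa\,L)$.

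## Appendix A. Proof of the main result

The bound on $k_0$ follows from $\gamma\theta=16\beta\Lambda+4\sqrt{\rho\Lambda}$. We now prove the error bound.

### A.1 The global stage

Take $C_1$ so large that $\Lambda\ge1$, $\beta\Lambda\ge1$ and $\exp\Lambda\ge16n\gamma$. Since $\theta\ge\sigma$ and $\theta^2\ge\sigma$, both $\tau$ and $\tau/\theta$ are at most $1/(1600\beta\Lambda)$. Hence $(1+\beta)\tau\le\min\{1,\theta\}/800$. With $\chi=(1-\tau)^{-1-\beta}$, this and the definition of $\theta$ give

$$
\chi\le1.01,\qquad \chi(1+\theta)\le1+2\theta,\qquad \theta^2\ge\sigma(1+\theta). \tag{A.1}
$$

Because $y_{k+1}\ge(1-\tau)y_k$ and $G$ reverses order,

$$
G_{k+1}\le(1-\tau)^{-\beta}G_k\le\exp(2\beta\tau)\,G_k. \tag{A.2}
$$

The residual bound that we shall maintain is

$$
G_k\le(1+\theta)\,w_k. \tag{$R_k$}
$$

By (A.1) and (A.2), it implies

$$
G_{k+1}-G_k\le\theta w_k. \tag{A.3}
$$

Let $h^*(w)=\sum_iw_i^{1+\gamma}/(1+\gamma)$ be the conjugate of $h$. Define the Fenchel gap

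$$
\Delta(z,w)=h(z)+h^*(w)-\langle z,w\rangle,
$$

which is a sum of nonnegative terms, one for each node. Put $\bar y=\max\{y^\star,\exp(-\Lambda)\}\le\mathbf 1$. Since $\varphi$ is decreasing,

$$
F(\bar y)\le F(y^\star)+n\exp(-\Lambda). \tag{A.4}
$$

Our energy is

$$
\mathcal E_k=F(y_k)-F(\bar y)+\Delta(\bar y,w_k).
$$

Initially, $\mathcal E_0=n-\langle\bar y,\mathbf 1\rangle+\varphi(\mathbf 1)-\varphi(\bar y)\le n$.

**Lemma A.1.** *If $\mathcal E_k\le n$, then $(R_k)$ holds.*

*Proof.* By (A.4), $\Delta(\bar y,w_k)\le2n$. Fix a node and drop its index. With $Z=w_k^\gamma$, its term in $\Delta(\bar y,w_k)$ is $\int_{\bar y}^Z(Z^\delta-t^\delta)\,dt$. If $Z\ge4$, the interval $[Z/4,Z/2]$ contributes at least $(Z/4)(1-2^{-\delta})\ge Z\delta/8$. Hence $Z\le16n\gamma\le\exp\Lambda$. Together with the floor in (3.2), this gives

$$
\log(w_k/w_j)\le2\Lambda/\gamma=\sigma/(8\beta)\qquad\text{for all }j\le k. \tag{A.5}
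$$

Let $r_l=G_l/w_l$, and suppose that $r_k>1+\theta$. Since $r_0\le1$, there is a last index $j<k$ with $r_j\le1+\theta/2$. For $j<l\le k$, the inequality $w_l\ge(1-\tau)w_{l-1}+\tau r_lw_l$ gives

$$
\frac{w_{l-1}}{w_l}\le\frac{1-\tau r_l}{1-\tau}\le\exp(-\tau\theta/2).
$$

In particular $w_k\ge w_j$, so (A.2) yields

$$
2\beta\tau(k-j)\ge\log\frac{r_k}{r_j}>\log\frac{1+\theta}{1+\theta/2}\ge\frac{\theta}{2(1+\theta)} .
$$

Therefore

$$
\log\frac{w_k}{w_j}\ge\frac{(k-j)\tau\theta}2>\frac{\theta^2}{8\beta(1+\theta)}\ge\frac\sigma{8\beta},
$$

which contradicts (A.5). ∎

Next we turn the residual bound into a curvature bound. Fix $k$ and define the hyperedge vectors

$$
s=B^\top y_k,\quad s'=B^\top y_{k+1},\quad v=\Xi s^{-\beta},\quad v'=\Xi (s')^{-\beta},\quad t_e=\frac{(B^\top z_k)_e}{s_e}.
$$

For each node $i$ put

$$
a_i=\frac{G_{k,i}-w_{k,i}}{w_{k,i}},\qquad a'_i=\frac{G_{k+1,i}-G_{k,i}}{w_{k,i}},\qquad J_i=\frac{\beta\tau}{w_{k,i}}\sum_{e\ni i}v_et_e .
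$$

**Lemma A.2.** *If $(R_j)$ holds for all $j\le k$, then*

$$
a_i\le\theta,\qquad -J_i\le a_i'\le\theta,\qquad J_i\le\tfrac54(2\theta-a_i).
$$

*Proof.* The upper bounds on $a_i$ and $a_i'$ are $(R_k)$ and (A.3). From $s_e'\le s_e(1+\tau t_e)$ we get $v_e'\ge v_e(1-\beta\tau t_e)$, and hence $a_i'\ge-J_i$.

For $k=0$ we have $G_0\le\mathbf 1$ and $z_0\le y_0$. Thus $a_i\le0$ and $J_i\le\beta\tau\le\theta$, which gives the last bound.

Let $k\ge1$. We first show that $z_k$ is not much larger than $z_{k-1}$. By $(R_{k-1})$ and (A.3), $G_k\le(1+2\theta)w_{k-1}$. Both terms of the maximum defining $w_k$ are then at most $(1+2\tau\theta)w_{k-1}$. Using (A.3) again,

$$
\hat w_k-\hat w_{k-1}\le4\tau\theta\,w_{k-1}\le5\tau\theta\,\hat w_{k-1}.
$$

It follows that $z_k\le\exp(5\gamma\tau\theta)z_{k-1}\le\frac54z_{k-1}$.

Now $(1-\tau)B^\top y_{k-1}=s-\tau B^\top z_{k-1}$. The tangent inequality for the convex function $s_e\mapsto\xi_es_e^{-\beta}$, summed over $e\ni i$, gives

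$$
(1-\tau)^{-\beta}G_{k-1,i}-G_{k,i}\ \ge\ \beta\tau\sum_{e\ni i}v_e\frac{(B^\top z_{k-1})_e}{s_e}\ \ge\ \tfrac45\,w_{k,i}J_i .
$$

Since $w_k\ge(1-\tau)w_{k-1}$, we also have

$$
(1-\tau)^{-\beta}G_{k-1}\le\chi(1+\theta)w_k\le(1+2\theta)w_k .
$$

Combining the last two displays gives $\frac45J_i\le2\theta-a_i$. ∎

**Lemma A.3.** *If $(R_j)$ holds for all $j\le k$, then $\mathcal E_{k+1}\le(1-\tau)\mathcal E_k$.*

*Proof.* Let $w^+=(1-\tau)w_k+\tau G_{k+1}$ and

$$
\mathcal D=\varphi(y_k)-\varphi(y_{k+1})+\langle G_{k+1},y_k-y_{k+1}\rangle .
$$

By convexity,

$$
\varphi(\bar y)\ge\varphi(y_{k+1})-\langle G_{k+1},\bar y-y_{k+1}\rangle,\qquad h(y_{k+1})\le(1-\tau)h(y_k)+\tau h(z_k).
$$

These inequalities give

$$
F(y_{k+1})-F(\bar y)\le(1-\tau)\big(F(y_k)-F(\bar y)\big)+\tau A(G_{k+1})-(1-\tau)\mathcal D,
$$

where

$$
A(w)=h(z_k)-h(\bar y)+\langle w,\bar y-z_k\rangle=\Delta(z_k,w)-\Delta(\bar y,w).
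$$

The function $A$ is affine, so $\tau A(G_{k+1})=A(w^+)-(1-\tau)A(w_k)$. Moreover $\Delta(\bar y,w_{k+1})\le\Delta(\bar y,w^+)$, because $\Delta(\bar y,w)$ decreases in $w_i$ while $w_i^\gamma\le\exp(-\Lambda)\le\bar y_i$. Hence

$$
\mathcal E_{k+1}-(1-\tau)\mathcal E_k\le\big[\Delta(z_k,w^+)-(1-\tau)\Delta(z_k,w_k)\big]-(1-\tau)\mathcal D. \tag{A.6}
$$

We first bound $\mathcal D=\sum_e\int_{s_e}^{s_e'}(\xi_er^{-\beta}-v_e')\,dr$ from below. Substitute $\nu=\xi_er^{-\beta}$. On the interval of integration $r\ge(1-\tau)s_e$, so $|dr/d\nu|=r/(\beta\nu)\ge s_e/(\chi\beta v_e)$. Therefore

$$
\mathcal D\ge\frac1{2\chi\beta}\sum_e\frac{s_e(v_e'-v_e)^2}{v_e}. \tag{A.7}
$$

Now consider the bracket in (A.6). Fix a node $i$, and abbreviate its entries of $w_k,\hat w_k,w^+,z_k$ as $w,\hat w,w^+,z$. Its contribution is $\psi(w^+)-(1-\tau)\psi(w)$, where

$$
\psi(r)=\int_{\hat w}^r(\nu^\gamma-\hat w^\gamma)\,d\nu,\qquad w-\hat w=-2\tau wa_i,\qquad w^+-\hat w=\tau w(a_i'-a_i).
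$$

*Case 1: $a_i\le-2\theta$.* Lemma A.2 gives $-\frac52|a_i|\le a_i'\le\frac12|a_i|$. Hence $|w^+-\hat w|\le\frac34(w-\hat w)$. Convexity of $\nu^\gamma$ implies $\psi(\hat w-r)\le\psi(\hat w+r)$ for $0\le r<\hat w$. Since $\psi$ is convex with minimum value $0$ at $\hat w$, it follows that $\psi(w^+)\le\frac34\psi(w)$. The contribution is therefore nonpositive.

*Case 2: $-2\theta<a_i\le\theta$.* Now $J_i\le5\theta$, and $w,\hat w,w^+$ all lie in the interval $[(1-7\tau\theta)w,(1+2\tau\theta)w]$. Since $\gamma\tau\theta=1/100$, the function $\psi''(r)=\gamma r^{\gamma-1}$ varies by a factor at most $9/8$ on this interval. Let $\psi''_{\min}\le\gamma z/\hat w$ be its minimum there. The contribution is at most

$$
\psi''_{\min}\tau^2w^2\Big[\tfrac9{16}(a_i'-a_i)^2-2(1-\tau)a_i^2\Big]\le\tfrac98\,\psi''_{\min}\tau^2(wa_i')^2\le\frac{2\gamma\tau^2z}{w}(wa_i')^2 .
$$

By the Cauchy–Schwarz inequality,

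$$
(wa_i')^2=\Big(\sum_{e\ni i}(v_e'-v_e)\Big)^2\le\frac{wJ_i}{\beta\tau}\sum_{e\ni i}\frac{(v_e'-v_e)^2}{v_et_e}.
$$

Using $J_i\le5\theta$ and $\gamma\tau\theta=1/100$, we conclude that the contribution is at most

$$
\frac{z_{k,i}}{10\beta}\sum_{e\ni i}\frac{(v_e'-v_e)^2}{v_et_e}.
$$

This last bound holds in both cases. Sum it over $i$ and use $\sum_{i\in e}z_{k,i}=t_es_e$. The bracket in (A.6) is at most

$$
\frac1{10\beta}\sum_e\frac{s_e(v_e'-v_e)^2}{v_e},
$$

which is at most $(1-\tau)\mathcal D$ by (A.7). ∎

Starting from $\mathcal E_0\le n$ and applying Lemmas A.1 and A.3 alternately, we obtain $\mathcal E_k\le(1-\tau)^kn$ for all $k\le K$. By (A.4) and the choice of $K$,

$$
F(y_K)-F(y^\star)\le2n\exp(-\Lambda).
$$

### A.2 Entrywise accuracy and the local stage

We now work with hyperedge variables. Unlike the entries of $y^\star$, they have a polynomial range. Put $v^\star=\Xi(s^\star)^{-\beta}$ and $\pi_e=v_e^\star s_e^\star$. By (2.2) and $m\le1/\min_e\xi_e$,

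$$
\exp(-CL)\le\pi_e\le\exp(CL),\qquad \Gamma:=\Big(\sum_e\pi_e\big/\min_e\pi_e\Big)^{1/2}\le\exp(CL).
$$

Since $\nabla F(y^\star)=0$ and $h$ is convex,

$$
F(y_K)-F(y^\star)\ge\sum_e\pi_e\,\Psi\Big(\frac{(B^\top y_K)_e}{s_e^\star}\Big),
$$

where

$$
\Psi(r)=\int_1^r(1-\nu^{-\beta})\,d\nu\ge c\min\{1,\log^2r\}.
$$

Let $u^\star=\log s^\star$ and $\eta_k=u_k-u^\star$. For any prescribed $C_2$, a sufficiently large $C_1$ therefore ensures that

$$
\|\eta_0\|\le\exp(-C_2L).
$$

We need a Taylor estimate. Let $M$ be a nonnegative matrix without zero rows. Each entry of $u\mapsto\log(M\exp(\alpha u))$ has first derivative in the direction $\eta$ equal to $\alpha$ times a weighted mean of $\eta$. Its second derivative is $\alpha^2$ times the corresponding variance. By the chain rule, $\Phi(u)=\log B^\top(B\Xi\exp(\alpha u))^\gamma$ has second derivative at most $\alpha^2(\gamma^2+\gamma)\|\eta\|^2$ in norm. Thus, for any positive weights and $\gamma\ge1$,

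$$
\|\Phi(u+\eta)-\Phi(u)-\Phi'(u)\eta\|\le(\alpha\gamma)^2\|\eta\|^2. \tag{A.8}
$$

Take $\alpha=-\beta$. Then $\Phi(u_k)=\log B^\top y^{(k)}$, $\Phi(u^\star)=u^\star$ and $\Phi'(u^\star)=-\rho Q$, where

$$
Q=\operatorname{Diag}(s^\star)^{-1}B^\top\operatorname{Diag}\big((y^\star)^{1-\delta}\big)B\operatorname{Diag}(v^\star).
$$

The matrix $Q$ is row stochastic, and $\operatorname{Diag}(\pi)Q$ is symmetric positive semidefinite. So $Q$ is self-adjoint in the $\pi$-weighted inner product, with spectrum in $[0,1]$.

Because $(1-\lambda)^2\rho=4\lambda$, iteration (3.3) reads

$$
\eta_{k+1}=2\lambda(I-2Q)\eta_k-\lambda^2\eta_{k-1}+\zeta_k,\qquad\|\zeta_k\|\le\rho^2\|\eta_k\|^2 .
$$

Let $P_k$ be the Chebyshev polynomial of the second kind of degree $k$, evaluated at $I-2Q$, and let $P_{-1}=0$. Its $\pi$-weighted operator norm is at most $k+1$, so $\|P_k\|\le\Gamma(k+1)$. The solution of the recurrence is

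$$
\eta_k=\lambda^kP_k\eta_0-\lambda^{k+1}P_{k-1}\eta_0+\sum_{j<k}\lambda^{k-1-j}P_{k-1-j}\zeta_j .
$$

We claim that $\|\eta_k\|\le3\Gamma(k+1)\lambda^k\|\eta_0\|$ for all $k$. If this holds for all $j<k$, then

$$
\|\eta_k\|\le\Gamma(k+1)\lambda^k\|\eta_0\|\Big(2+\frac{9\Gamma^2\rho^2\|\eta_0\|}{\lambda}\sum_{j\ge0}(j+1)^2\lambda^j\Big).
$$

The series is at most $2(1-\lambda)^{-3}\le2\kappa^{3/2}$, and $\lambda\ge c$. For $C_2$ large, the last factor is at most $3$, which proves the claim.

Finally, (3.3) gives $\|\log y^{(k)}-\log y^\star\|\le\rho\|\eta_k\|$. Increasing $C_2$ if necessary, we obtain

$$
d_H(y^{(k)},y^\star)\le6\rho\,\Gamma\,\|\eta_0\|\,(k+1)\lambda^k\le(k+1)\lambda^k .
$$

This proves Theorem 3.1. ∎
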